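\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[square, numbers, compress]{natbib}
\usepackage{amsmath, amssymb, amsthm, enumitem, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Inj}{\mathsf{Inj}}
\DeclareMathOperator{\Ext}{\mathsf{Ext}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\title{One Task Vector Is Worth One Demonstration:\\ The Linear Combination Conjecture in Minimax Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

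\maketitle

\begin{abstract}
A task vector replaces the demonstrations in a prompt by one hidden state. The \textit{Linear Combination Conjecture} of Dong et al.\ says that this state is a weighted sum of the demonstrations and plays the part of one of them. Their theoretical evidence comes from structured linear-attention models. We prove a minimax form of the conjecture for every network whose task vector depends continuously on the prompt, with no other condition on depth, weights or nonlinearities. On orthogonal tasks in $\R^d$, $d \ge 12$, the best worst-case risk of a task vector of width $d$ is exactly the risk of one-shot learning, and a linear combination of the demonstrations attains it. We extend this equality to multiple vectors and show that every optimal continuous network contains the linear combination mechanism. For tasks with the spectrum of a large Gaussian matrix, $k$ vectors of width $2d$ cannot beat the best rank-$k$ matrix in the worst case. Up to constant factors, hard tasks also lie next to all but an exponentially small fraction of tasks. The exact results rest on Morse theory, and they determine a range of Alexandrov widths of the orthogonal group.
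\end{abstract}

\section{Introduction}

Language models can pick up a new task from a few demonstrations placed in the prompt, an ability known as in-context learning (ICL) \cite{brown}. Much of the effect of these demonstrations can be carried by one hidden state. This state, called a task vector, is read from a prompt that has demonstrations and written into a prompt that has none, where it induces the same task \cite{hendel, todd, liu}.

Dong et al.\ \cite{dong} asked what such a vector is and what it can represent. Their Linear Combination Conjecture holds that it is a weighted sum of the demonstrations which, once injected, acts as one demonstration. They support this with experiments and with critical points of linear-attention transformers that have block-diagonal weights. They also deduce that a task vector encodes only rank-one maps, and hence fails on bijection tasks. Later work studies how individual demonstrations add up inside the vector \cite{wang}, and tries to escape the rank restriction by letting the injection depend on the query \cite{jhingran}.

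The rank-one argument, however, relies on one particular way of reading the vector. A multiplicative gate turns a vector $z$ into the full-rank map $\diag(z)$, and a deep network can unpack many numbers from the digits of one coordinate. The bounds we know for general networks do not decide whether such devices help. Covering arguments depend on a Lipschitz constant \cite{meyer}, which can grow exponentially with depth. Topological arguments avoid this dependence, but they treat exact recovery \cite{zhao}, apply the Borsuk--Ulam theorem to a suitable sphere of inputs \cite{devore, he}, or bound the error by the reach of the data manifold \cite{kvalheim}. For orthogonal maps of $\R^d$, the reach bound gives a risk of at least $1$, whereas one demonstration leaves a risk of $d-1$. This paper finds the exact value:

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Main Result.} \textit{On worst-case orthogonal tasks in $\R^d$, no continuously extracted task vector of width $d$ does better than one demonstration, however it is read. A linear combination of the demonstrations attains this bound.}}}
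\end{center}

Our contributions are the following:
\begin{itemize}[leftmargin=12pt,itemsep=2pt,topsep=0pt,parsep=0pt]
    \item \textbf{Optimality of Linear Combinations:} We compute the exact minimax risk of task vectors on orthogonal tasks, for all budgets up to about $d/5$ demonstrations (Theorem~\ref{thm:orth}). Linear combinations attain it. Conversely, every continuous network that nearly attains it produces vectors that act as linear combinations, and enough of them to serve every task (Theorem~\ref{thm:rigid}).
    \item \textbf{Limitations for Every Architecture:} On the spectrum of a Gaussian matrix, $k$ vectors of width $2d$ cannot guarantee a smaller risk than the best rank-$k$ matrix (Theorem~\ref{thm:gauss}). We obtain exact values for bijection tasks and for injection into few-shot prompts (Propositions~\ref{prop:bij} and \ref{prop:few}). Up to constants, the limitation already appears after a small perturbation of a random task (Theorem~\ref{thm:typical}).
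\end{itemize}

\section{Setting: Linear Tasks with Arbitrary Networks}

\textbf{Notations:} We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_{\mathrm{op}}$ for the operator norm, and $B^+$ for the pseudoinverse. The closed Frobenius ball of radius $\rho$ around $A$ is $\mathbb{B}(A,\rho)$. Projections are orthogonal projections, and $O(d)$ is the orthogonal group. Let $\R^d_\downarrow = \{a \in \R^d : a_1 \ge \cdots \ge a_d \ge 0\}$. For $\sigma \in \R^d_\downarrow$, the matrices with singular values $\sigma$ form the compact manifold
\begin{equation*}
    \cM_\sigma = \{U \diag(\sigma) V^\top : U, V \in O(d)\}.
\end{equation*}
The manifold of orthonormal $k$-frames in $\R^d$ has dimension $N_k = kd - k(k+1)/2$.

\textbf{Linear Tasks:} As in \cite{dong}, a task is a matrix $W \in \R^{d \times d}$, and the demonstrations are the columns of $X \in \R^{d \times n}$ and $Y = WX$. We fix the covariates $X$ and assume that they have rank $d$, so the full prompt determines the task. The query $x$ may have any distribution with $\E[xx^\top] = I_d$. A covariance $\Sigma \succ 0$ is handled by passing to $\Sigma^{-1/2}x$ and $W\Sigma^{1/2}$.

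\textbf{Task Vector Schemes:} A \textit{scheme} on a compact family $\cM$ of tasks has two parts. The \textit{extraction} is a continuous map $W \mapsto z_W$ from $\cM$ to a metric space. The \textit{injection} is a Borel function $\Inj(z,x) \in \R^d$, square-integrable in $x$, which gives the prediction on the query $x$. The risk on a task is
\begin{equation*}
    \cL(W) = \E_x \norm{\Inj(z_W, x) - Wx}^2.
\end{equation*}
The scheme has \textit{width} $D$ if $z_W \in \R^D$. If several tokens or layers are injected, $z_W$ is their concatenation. The \textit{dimension} of the scheme is the covering dimension of the set $\{z_W : W \in \cM\}$. It never exceeds the width, and it equals the usual dimension when this set is a manifold.

Softmax attention, linear attention, MLPs and the usual stabilized layer normalization are all continuous. Every transformer built from them therefore defines a scheme, for any weights, mask, dummy query and injection layer. Our lower bounds even let the extraction see $W$ itself.

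\textbf{Effective Matrix:} Let $A(z) = \E_x[\Inj(z,x)\,x^\top]$ be the linear part of the injected predictor, and let $e(z) = \E_x\norm{\Inj(z,x) - A(z)x}^2$. The remainder is uncorrelated with $x$, so for every matrix $B$,
\begin{equation} \label{eq:pyth}
    \E_x \norm{\Inj(z,x) - Bx}^2 = \norm{A(z) - B}^2 + e(z).
\end{equation}
In particular, $\cL(W) \ge \norm{W - A(z_W)}^2$.

\textbf{Linear Combination Schemes:} Take weights $\beta \in \R^{n \times k}$ such that $X\beta$ has rank $k$. The columns of $(X\beta, Y\beta)$ are $k$ valid demonstrations, and least squares on them predicts
\begin{equation} \label{eq:lc}
    Y\beta (X\beta)^+ x = WPx, \quad \text{where $P$ projects onto the range of $X\beta$}.
\end{equation}
For $W \in O(d)$, the risk is $\norm{W(I-P)}^2 = d-k$. This is also the best worst-case risk of $k$-shot ICL. Indeed, the orthogonal tasks $W$ and $W(2P-I)$ give the same $k$ demonstrations and are $2\sqrt{d-k}$ apart.

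\section{Optimality of Linear Combinations in Arbitrary Networks}

We first treat networks with a symmetry, where the conjecture follows from a dimension count, and then remove the symmetry. All proofs are in Appendix~\ref{sec:proof}.

\subsection{Warm-up: Networks with Rotational Symmetry}

In this subsection only, $X$ also varies, and we write the task vector as $\Ext(X,Y)$. Call the network \textit{symmetric} if rotating the prompt rotates the effective matrix:
\begin{equation} \label{eq:sym}
    A(\Ext(VX, UY)) = U A(\Ext(X,Y)) V^\top \quad \text{for all } U, V \in O(d).
\end{equation}
The structured linear transformers in the critical point theorems of \cite{dong} have this property for triplet prompts, standard Gaussian covariates and a zero dummy query.

\begin{proposition}[\textbf{Linear Combinations; Symmetric Networks}] \label{prop:sym}
    Let $k \ge 1$ and $d \ge (k+2)^2$. If $\Ext$ is continuous, takes values in $\R^{2kd}$ and satisfies \eqref{eq:sym}, then for every prompt there are $\beta, \beta' \in \R^{n \times k}$ such that $A(\Ext(X,Y)) = Y\beta (X\beta')^\top$.
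\end{proposition}

For $k = 1$, this is the rank-one form predicted in \cite{dong}, with possibly different weights on the two sides. That symmetry confines outputs to the span of the inputs is well known \cite{villar}. The rank bound holds because the orbit of a matrix of higher rank does not fit in $\R^{2kd}$.

\subsection{The Exact Worth of Task Vectors on Orthogonal Tasks}

Without symmetry, the effective matrix can have any rank, and it need only approximate the task. The dimension count above then no longer applies. Our main theorem shows that this freedom gains nothing in the worst case.

\begin{theorem}[\textbf{Minimax Risk; Orthogonal Tasks}] \label{thm:orth}
    Let $k \ge 0$, $d \ge 5k+7$ and $N_k \le D < N_{k+1}$. Then
    \begin{equation*}
        \min_{\textnormal{schemes of dimension} \,\le\, D} \;\; \sup_{W \in O(d)} \cL(W) = d - k,
    \end{equation*}
    and every linear combination scheme \eqref{eq:lc} with fixed weights attains the minimum. If also $(k+1)(k+2) < 2d$, then the minimum over schemes of width $kd$ equals $d-k$.
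\end{theorem}

To obtain width $kd$, choose $\beta$ so that $X\beta$ consists of the first $k$ coordinate vectors, and store only $Y\beta$. The prediction $Y\beta(X\beta)^\top x$ is then one layer of linear attention. The lower bound has three components:
\begin{itemize}[leftmargin=12pt,itemsep=2pt,topsep=0pt,parsep=0pt]
    \item \textbf{Tasks Served by One Vector:} A vector $z$ is accurate only for tasks in a ball around $A(z)$. Morse theory builds this part of $O(d)$ from cells indexed by sign patterns. A pattern records the singular directions on which the task agrees with $A(z)$.
    \item \textbf{The Price of Agreement:} Agreement on the $i$-th direction lowers the dimension of a cell by $d-i$. If the risk is below $d-k$, agreements must outnumber disagreements by $k+1$ on some leading set of directions. Every cell then has codimension at least $N_{k+1}$.
    \item \textbf{The Obstruction:} When $D < N_{k+1}$, a $D$-dimensional family of such sets cannot carry the top cohomology of $O(d)$. A successful extraction would make $O(d)$ a retract of that family.
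\end{itemize}
Therefore, \textbf{$k$ task vectors are worth exactly $k$ demonstrations, and the fixed linear combinations of \cite{dong} are minimax optimal among all architectures}. In the language of approximation theory, the Alexandrov $D$-width of $O(d)$ in the Frobenius norm equals $\sqrt{d-k}$ in the stated range. We know of no earlier computation of these widths.

Theorem~\ref{thm:orth} leaves open whether an unrelated mechanism could be equally good. The next result shows that an optimal network cannot avoid linear combinations.

\begin{theorem}[\textbf{Rigidity of Optimal Networks}] \label{thm:rigid}
    Let $k \ge 1$, $d \ge 5k+7$ and $\varepsilon \ge 0$. Consider a scheme on $O(d)$ of dimension less than $N_{k+1}$, such that $z \mapsto A(z)$ is continuous and $\sup_W \cL(W) \le d-k+\varepsilon$. Then for every $W \in O(d)$ there are a task $W' \in O(d)$ and a rank-$k$ projection $P$ such that
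    \begin{equation*}
        \E_x \norm{\Inj(z_{W'}, x) - UPx}^2 \le 7\varepsilon + 32\sqrt{(k+1)\varepsilon} \quad \text{for both } U = W \text{ and } U = W'.
    \end{equation*}
\end{theorem}

Since $X$ has rank $d$, the range of $P$ is the range of some $X\beta$. For $\varepsilon = 0$, injecting $z_{W'}$ therefore gives exactly the predictor \eqref{eq:lc}, built from the demonstrations of either $W$ or $W'$. Thus \textbf{for every task, an optimal network produces a vector that acts as $k$ linear combinations of that task's demonstrations}. The error bound does not depend on $d$. Appendix~\ref{sec:more} shows that one cannot always take $W' = W$.

\subsection{The Rank Limitation on Gaussian Spectra}

The regression tasks of \cite{dong} are Gaussian matrices, and each token has width $2d$, with room for a covariate and a response. On orthogonal tasks the covariate need not be stored, because all directions are equally informative. A Gaussian task has preferred directions, so a network may spend its width on naming them. This turns out to be the best use of it.

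\begin{theorem}[\textbf{Minimax Risk; Gaussian Spectra}] \label{thm:gauss}
    Fix $k \ge 1$, and let $\sigma$ be the singular values of a $d \times d$ matrix with i.i.d.\ $\mathcal{N}(0,1)$ entries. With probability tending to one as $d \to \infty$,
    \begin{equation*}
        \min_{\textnormal{schemes of dimension} \,\le\, 2kd} \;\; \sup_{W \in \cM_\sigma} \cL(W) = \sum_{i > k} \sigma_i^2.
    \end{equation*}
    The minimum is attained by \eqref{eq:lc} with task-dependent weights, for which $X\beta$ consists of the top $k$ right singular vectors of $W$.
\end{theorem}

The right-hand side is the Eckart--Young error of the best rank-$k$ approximation, and the equality has no error term. The schemes may depend on $\sigma$, and their effective matrices may have any rank. Hence \textbf{no network with one task vector of width $2d$ has a better worst-case risk than a rank-one matrix}. The minimum is stated for dimension because each optimal pair $(X\beta_j, Y\beta_j)$ is determined only up to sign. The lower bound applies to width $2kd$ in particular.

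\section{Consequences for Bijection Tasks}

A bijection task, as introduced in \cite{dong}, joins a map from $\cX$ to $\cY$ with its inverse. Let $\cX$ and $\cY$ be the two coordinate halves of $\R^{2d}$, and let $W \in O(d)$ map the first onto the second. The resulting task is the involution
\begin{equation*}
    T_W = \begin{bmatrix} 0 & W^\top \\ W & 0 \end{bmatrix}.
\end{equation*}
The covariates now span $\R^{2d}$, and $\E[xx^\top] = I_{2d}$. Predicting zero has risk $2d$, while least squares on the full prompt has risk $0$.

\begin{proposition} \label{prop:bij}
    Let $d \ge 5k+7$ and $N_k \le D < N_{k+1}$. The minimax risk of schemes of dimension at most $D$ on $\{T_W : W \in O(d)\}$ equals $2(d-k)$.
\end{proposition}

For example, one hidden state in $\R^{2d}$ removes at most a fraction $2/d$ of the worst-case risk when $d \ge 17$. So \textbf{the gap between ICL and task vectors on this family persists for every architecture}. The injection is an arbitrary function of the vector and the query, so making it depend on the query, as in \cite{jhingran}, does not close this gap.

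\section{Further Discussions}

\textbf{Hard Tasks Near Typical Tasks.} Continuity alone cannot bound the \textit{average} risk (Appendix~\ref{sec:more}). One might therefore suspect that the hard tasks are far from those that occur. The next theorem rules this out, for every prior that is invariant under rotations of the response.

\begin{theorem} \label{thm:typical}
    Let $d \ge 3$, $W_0 \in \R^{d \times d}$ and $\kappa = 4\norm{W_0}_{\mathrm{op}}/\sqrt{d-2}$. Consider a scheme of width $D \ge 1$ on $\cM = \{UW_0 : U \in O(d)\}$, and let $W = UW_0$ with $U$ Haar distributed. For every $u > 0$, with probability at least $1 - 2e^{-u^2/2}$ there is $W' \in \cM$ such that
    \begin{equation*}
        \norm{W' - W} \le \kappa\big(\sqrt{D} + u\big), \qquad \cL(W') \ge \norm{W'}^2 - \kappa^2\big(\sqrt{D} + 2u\big)^2.
    \end{equation*}
\end{theorem}

Take $D = kd$ and $u = \sqrt{d}$, with an orthogonal or Gaussian task. Except with exponentially small probability, a perturbation of relative size $O(\sqrt{k/d})$ gives a task on which the network removes only a fraction $O(k/d)$ of the risk. This is the order achieved by $k$-shot ICL. The proof transfers Gromov's Gaussian waist inequality \cite{gromov} through a Cayley transform with mean zero.

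\textbf{Injection into Few-Shot Prompts.} Dong et al.\ also propose injecting several vectors into a prompt that has demonstrations of its own. The two sources of information add exactly.

\begin{proposition} \label{prop:few}
    Let the injection also see $m$ demonstrations of the task, at fixed linearly independent covariates. If $d \ge m + 5k + 7$ and $2d > (k+1)(2m+k+2)$, then the minimax risk on $O(d)$ of schemes of width $kd$ equals $d - m - k$.
\end{proposition}

\textbf{Other Summaries of the Context.} The lower bounds use only that the summary is continuous and is formed before the query is seen. They therefore also cover recurrent states, compressed key-value caches, soft prompts and generated adapter weights, whenever these depend continuously on the prompt.

\section{Conclusion}

We have proved the Linear Combination Conjecture in minimax form, for all continuous architectures. On orthogonal tasks, linear combinations of demonstrations are optimal task vectors, and every optimal network produces vectors that act like them. On Gaussian spectra, the best rank-$k$ matrix sets the exact limit for $k$ vectors. These limits come from the topology of the task family, so more depth or more expressive layers cannot remove them.

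\appendix

\section{Auxiliary Lemmas}

Throughout, $H^*$ is \v{C}ech (equivalently, sheaf) cohomology with coefficients in $\mathbb{Z}/2$, and $H_c^*$ is its version with compact supports. We use the following standard facts. The first is in \cite[\S 3]{milnor}, and the others are in \cite[Chapters II and IV]{bredon}.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt,topsep=2pt,parsep=0pt]
    \item A regular sublevel set of a Morse function on a closed manifold is homotopy equivalent to a CW complex with one $q$-cell for each critical point of index $q$ in that set.
    \item The cohomology of a decreasing intersection of compact metric spaces is the direct limit of their cohomologies.
    \item If $E_0$ is closed in a compact metric space $E$, then $H_c^q(E \setminus E_0) \to H^q(E) \to H^q(E_0)$ is exact.
    \item Let $\pi: E' \to K'$ be a proper map of locally compact separable metric spaces. The Leray spectral sequence has second page $H_c^p(K'; \mathcal{H}^q)$ and converges to $H_c^{p+q}(E')$. The sheaf $\mathcal{H}^q$ has stalk $H^q(\pi^{-1}(z))$ at $z$. The terms with $p$ above the covering dimension of $K'$ vanish.
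\end{enumerate}
For $w \in \R^d$, define its \textit{cost} and its partial sums by
\begin{equation*}
    c(w) = \#\{i<j : w_i > w_j\} + \#\{i<j : w_i + w_j > 0\}, \qquad S_t(w) = w_1 + \cdots + w_t.
\end{equation*}
The first lemma is classical \cite{frankel, dkv}. We prove it because the exact index is essential.

\begin{lemma} \label{lm:morse}
    The dimension of $\cM_\sigma$ is $N = \#\{i<j : \sigma_i \ne \sigma_j\} + \#\{i<j : \sigma_i + \sigma_j \ne 0\}$. Let $A = \diag(a)$ with $a_1 > \cdots > a_d > 0$. Then $W \mapsto \norm{W - A}^2$ is a Morse function on $\cM_\sigma$. Its critical points are the matrices $\diag(w)$, where $w$ is a signed permutation of $\sigma$, and the index of $\diag(w)$ is $N - c(w)$.
\end{lemma}
\begin{proof}
    The tangent vectors at $W$ are $T = \Omega W - W\Xi$, with $\Omega$ and $\Xi$ skew-symmetric. At $W = \diag(w)$, such a matrix has zero diagonal, and for $i<j$,
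    \begin{equation*}
        T_{ij} + T_{ji} = (\Omega_{ij} + \Xi_{ij})(w_j - w_i), \qquad T_{ij} - T_{ji} = (\Omega_{ij} - \Xi_{ij})(w_i + w_j).
    \end{equation*}
    So the numbers $\Omega_{ij} + \Xi_{ij}$ with $w_i \ne w_j$, together with the numbers $\Omega_{ij} - \Xi_{ij}$ with $w_i + w_j \ne 0$, are coordinates on the tangent space. This gives $N$.

    On $\cM_\sigma$, the function equals a constant minus $2\inner{A}{W}$. Hence $W$ is critical exactly when $WA$ and $AW$ are symmetric. These conditions read $a_j W_{ij} = a_i W_{ji}$ and $a_i W_{ij} = a_j W_{ji}$. They imply $(a_i^2 - a_j^2)W_{ij} = 0$, so they hold exactly when $W$ is diagonal.

    Along the curve $e^{t\Omega} W e^{-t\Xi}$ through $W = \diag(w)$, the second derivative at $t=0$ is
    \begin{align*}
        &-2\tr\big(A(\Omega^2 W - 2\Omega W \Xi + W\Xi^2)\big) \\
        &= \sum_{i<j} \Big[ 2(\Omega_{ij}^2 + \Xi_{ij}^2)(a_i w_i + a_j w_j) - 4\Omega_{ij}\Xi_{ij}(a_i w_j + a_j w_i) \Big] \\
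        &= \sum_{i<j} \Big[ (\Omega_{ij} + \Xi_{ij})^2 (a_i - a_j)(w_i - w_j) + (\Omega_{ij} - \Xi_{ij})^2 (a_i + a_j)(w_i + w_j) \Big].
    \end{align*}
    In our coordinates this form is diagonal and nondegenerate, with $c(w)$ positive coefficients.
\end{proof}

Fix $\sigma$ and an integer $D \ge 0$. For a matrix $A$ with singular values $a \in \R^d_\downarrow$, define
\begin{equation*}
    \delta(A) = \min\{\norm{w - a} : w \text{ is a signed permutation of } \sigma,\; c(w) \le D\}.
\end{equation*}
The minimum is over a finite set that contains $w = -\sigma$. Singular values are continuous, so $\delta$ is continuous.

\begin{lemma} \label{lm:ball}
    If $0 \le \rho < \delta(A)$, then $H^q(\cM_\sigma \cap \mathbb{B}(A,\rho)) = 0$ for all $q \ge N - D$.
\end{lemma}
\begin{proof}
    Choose matrices $A_j$ with distinct positive singular values and $\norm{A_j - A} \le 4^{-j}$. Lemma~\ref{lm:morse} applies to $A_j$ in its singular bases. Choose $\rho_j \in (\rho + 2 \cdot 4^{-j}, \rho + 3 \cdot 4^{-j})$ such that $\rho_j^2$ is a regular value of $\norm{W - A_j}^2$. Then
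    \begin{equation*}
        \mathbb{B}(A, \rho + 4^{-j}) \subset \mathbb{B}(A_j, \rho_j) \subset \mathbb{B}(A, \rho + 4^{-j+1}),
    \end{equation*}
    so the balls $\mathbb{B}(A_j,\rho_j)$ decrease to $\mathbb{B}(A,\rho)$. For large $j$ we have $\delta(A_j) > \rho_j$. Every critical point in $\mathbb{B}(A_j,\rho_j)$ then has $c(w) > D$, and hence index less than $N - D$. The claim follows from (F1) and (F2).
\end{proof}

\begin{lemma} \label{lm:cover}
    Let $K$ be a compact metric space of covering dimension at most $D$, and let $\sigma \ne 0$ and $d \ge 2$. Let $f: \cM_\sigma \to K$ and $h: K \to \R^{d \times d}$ be continuous, with $\norm{W - h(f(W))} \le \rho$ for all $W \in \cM_\sigma$. Then for every $W \in \cM_\sigma$ there is $z \in K$ such that
    \begin{equation*}
        \norm{W - h(z)} \le \rho \quad \text{and} \quad \delta(h(z)) \le \rho.
    \end{equation*}
\end{lemma}
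\begin{proof}
    Consider the compact space
    \begin{equation*}
        E = \{(z,W) \in K \times \cM_\sigma : \norm{W - h(z)} \le \rho\},
    \end{equation*}
    with its projections $\pi: E \to K$ and $\varphi: E \to \cM_\sigma$. The map $W \mapsto (f(W), W)$ is a section of $\varphi$, so $\varphi^*: H^N(\cM_\sigma) \to H^N(E)$ is injective.

    Let $K_0 = \{z : \delta(h(z)) \le \rho\}$, which is closed, and let $E_0 = \pi^{-1}(K_0)$. Apply (F4) to the proper map $\pi: E \setminus E_0 \to K \setminus K_0$. Its fiber over $z$ is $\cM_\sigma \cap \mathbb{B}(h(z),\rho)$, so Lemma~\ref{lm:ball} gives $\mathcal{H}^q = 0$ for $q \ge N - D$. If $p + q = N$, then either $p > D$ or $q \ge N - D$, and in both cases the term vanishes. Thus $H_c^N(E \setminus E_0) = 0$. By (F3), the composite
    \begin{equation*}
        H^N(\cM_\sigma) \longrightarrow H^N(E) \longrightarrow H^N(E_0)
    \end{equation*}
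    is injective.

    Suppose that $\varphi(E_0)$ misses a point $W$. The composite then factors through $H^N(\cM_\sigma \setminus \{W\})$. The component of $\cM_\sigma$ containing $W$ is a closed manifold of dimension $N \ge 1$. It has a nonzero class in degree $N$, and this class vanishes once a point is removed. This contradicts injectivity. Hence $\varphi(E_0) = \cM_\sigma$, which is the claim.
\end{proof}

\begin{lemma} \label{lm:lower}
    Let $\sigma \ne 0$ and $d \ge 2$. Suppose that every signed permutation $w$ of $\sigma$ with $c(w) \le D$ satisfies
    \begin{equation} \label{eq:partial}
        S_t(w) \le \sigma_1 + \cdots + \sigma_{\min(t,k)} \quad \text{for all } 1 \le t \le d.
    \end{equation}
    Then every scheme on $\cM_\sigma$ of dimension at most $D$ has $\sup_W \cL(W) \ge \sum_{i>k} \sigma_i^2$.
\end{lemma}
\begin{proof}
    Let $a \in \R^d_\downarrow$ and put $a_{d+1} = 0$. For $w$ as in the statement, summation by parts gives
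    \begin{equation*}
        \inner{a}{w} = \sum_{t=1}^d (a_t - a_{t+1}) S_t(w) \le \sum_{i \le k} a_i \sigma_i.
    \end{equation*}
    Hence $\norm{w-a}^2 \ge \norm{\sigma}^2 - 2\sum_{i \le k} a_i\sigma_i + \norm{a}^2 \ge \sum_{i>k}\sigma_i^2$. So $\delta(A)^2 \ge \sum_{i>k}\sigma_i^2$ for every matrix $A$.

    Suppose that $\sup_W \cL(W) < \rho^2 < \sum_{i>k}\sigma_i^2$. Write $f(W) = z_W$ and $K = f(\cM_\sigma)$. We first replace $A(\cdot)$ by a continuous map. For $z \in K$, the set
    \begin{equation*}
        O_z = K \setminus f\big(\{W \in \cM_\sigma : \norm{W - A(z)} \ge \rho\}\big)
    \end{equation*}
    is open in $K$, and it contains $z$ by \eqref{eq:pyth}. Take a finite subcover $\{O_{z_i}\}$ with a subordinate partition of unity $\{\theta_i\}$, and set $h = \sum_i \theta_i A(z_i)$. If $\theta_i(f(W)) > 0$, then $\norm{W - A(z_i)} < \rho$. By convexity, $\norm{W - h(f(W))} < \rho$ for all $W$. Lemma~\ref{lm:cover} now gives a point $z$ with $\delta(h(z)) \le \rho$, a contradiction.
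\end{proof}

\begin{lemma} \label{lm:signs}
    Let $d \ge 5k+7$ and $t_0 = 64(k+1)$. If $w \in \{\pm 1\}^d$ and $c(w) < N_{k+1}$, then
    \begin{equation*}
        S_t(w) \le \min(t,k) - \tfrac12 \max(t - t_0, 0) \quad \text{for all } 1 \le t \le d.
    \end{equation*}
\end{lemma}
\begin{proof}
    For a sign vector, a pair $i<j$ contributes $1$ to the cost if $w_i = 1$, and $0$ otherwise. So $c(w) = \sum_{i : w_i = 1}(d-i)$. If $p$ of the first $t$ entries equal $1$, it follows that
    \begin{equation} \label{eq:cost}
        c(w) \ge \sum_{i = t-p+1}^{t} (d-i) = p\Big(d - t + \frac{p-1}{2}\Big).
    \end{equation}

    Put $s = k+1$. If some partial sum exceeds $k$, then $S_t(w) = s$ for some $t$. We can write $t = s + 2j$ and $p = s + j$ with $0 \le j \le (d-s)/2$. Then \eqref{eq:cost} gives
    \begin{equation*}
        c(w) \ge (s+j)\Big(d - \frac{s + 3j + 1}{2}\Big) = N_s + \frac{j}{2}(2d - 4s - 1 - 3j) \ge N_s + \frac{j}{4}(d - 5s - 2) \ge N_s,
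    \end{equation*}
    a contradiction. Thus $S_t(w) \le \min(t,k)$ for all $t$.

    For $t > t_0$, it suffices to show $S_t(w) \le -t/2$. Otherwise $p > t/4$, and so $(p-1)/2 \ge t/16$. Then \eqref{eq:cost} gives $c(w) \ge p(d - 15t/16) \ge pd/16 > td/64 > sd \ge N_s$, again a contradiction.
\end{proof}

\begin{lemma} \label{lm:cayley}
    Let $d \ge 3$, and let $g$ be a standard Gaussian vector in $\R^{d(d-1)/2}$. There is a map $\Phi: \R^{d(d-1)/2} \to O(d)$ with $\E\,\Phi(g) = 0$ and Lipschitz constant at most $4/\sqrt{d-2}$.
\end{lemma}
\begin{proof}
    Let $G$ be the skew-symmetric matrix with entries $g_{ij}$ above the diagonal. For $\lambda \ge 0$, set $R = (I - \lambda G)^{-1}$ and $\Phi = 2R - I = (I + \lambda G)(I - \lambda G)^{-1} \in O(d)$. Since $\norm{R}_{\mathrm{op}} \le 1$ and $\norm{G} = \sqrt2\norm{g}$, the resolvent identity shows that $\Phi$ is $2\sqrt2\lambda$-Lipschitz.

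    The law of $G$ is invariant under orthogonal conjugation, so $\E R$ is a multiple of $I$. The function $\lambda \mapsto \E \tr R$ is continuous, equals $d$ at $0$, and tends to $\E \dim\ker G \le 1 < d/2$ as $\lambda \to \infty$. Choose $\lambda$ with $\E \tr R = d/2$. Then $\E\,\Phi = 0$.

    It remains to bound $\lambda$. From $R = I + \lambda GR$ we get $\tr R = d + \lambda \sum_{i<j} g_{ij}(R_{ji} - R_{ij})$. Moreover, $\partial R_{ab}/\partial g_{ij} = \lambda(R_{ai}R_{jb} - R_{aj}R_{ib})$. Gaussian integration by parts gives
    \begin{equation*}
        \E \tr R = d + \lambda^2 \E\big[\norm{R}^2 - (\tr R)^2\big].
    \end{equation*}
    The identity $R + R^\top = 2RR^\top$ gives $\norm{R}^2 = \tr R$. By Jensen's inequality, $d/2 \le d + \lambda^2(d/2 - d^2/4)$. Hence $\lambda^2 \le 2/(d-2)$.
\end{proof}

\section{Proof of Theoretical Results} \label{sec:proof}

\subsection{Proof of Proposition \ref{prop:sym}}

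\begin{proof}
    Fix a prompt, and let $A = A(\Ext(X,Y))$ have rank $r$ and singular values $a$. The map $(U,V) \mapsto UAV^\top$ is a submersion onto $\cM_a$. So it has a continuous section $B \mapsto (U_B, V_B)$ on a neighborhood of $A$. On this neighborhood, the continuous map $B \mapsto \Ext(V_B X, U_B Y)$ is injective, since by \eqref{eq:sym} its value has effective matrix $B$. Invariance of domain and Lemma~\ref{lm:morse} give
    \begin{equation*}
        2kd \ge \dim \cM_a \ge 2r(d-r) + \frac{r(r-1)}{2} = 2rd - \frac{r(3r+1)}{2}.
    \end{equation*}
    The right-hand side is concave in $r$. It exceeds $2kd$ at $r = k+1$ because $4d > (k+1)(3k+4)$, and at $r = d$ because $d - 1 > 4k$. Hence $r \le k$.

    The reflection $U = 2YY^+ - I$ fixes $Y$, so \eqref{eq:sym} with $V = I$ gives $A = YY^+A$. In the same way, $A = A(XX^+)^\top$. Thus $A = YCX^\top$, where $C = Y^+A(X^+)^\top$ has rank at most $k$. Writing $C = \beta\beta'^\top$ completes the proof.
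\end{proof}

\subsection{Proof of Theorem \ref{thm:orth}}

\begin{proof}
    We have $O(d) = \cM_\sigma$ for $\sigma = (1,\dots,1)$. When $D < N_{k+1}$, Lemma~\ref{lm:signs} verifies \eqref{eq:partial}. Lemma~\ref{lm:lower} then gives $\sup_W \cL(W) \ge d-k$.

    For the upper bound, fix $\beta$ with $X\beta$ of rank $k$. Let $z_W = Y\beta = WX\beta$ and $\Inj(z,x) = z(X\beta)^+x$. The risk is $d-k$ on every task. Write $X\beta = QC$, where $Q$ has orthonormal columns and $C$ is invertible. Then $z \mapsto zC^{-1}$ identifies $\{z_W\}$ with the manifold of orthonormal $k$-frames. So the scheme has dimension $N_k$ and width $kd$. Appending the constant $X\beta$ to $z_W$ does not change its dimension.

    Finally, $(k+1)(k+2) < 2d$ is equivalent to $kd < N_{k+1}$. In that case the lower bound applies to all schemes of width $kd$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

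\begin{proof}
    Apply Lemma~\ref{lm:cover} with $K = \{z_U : U \in O(d)\}$, $h = A(\cdot)$, $D = N_{k+1} - 1$ and $\rho^2 = d-k+\varepsilon$. Given $W$, it provides a point $z = z_{W'}$ whose matrix $A = A(z)$ satisfies $\norm{W - A} \le \rho$ and $\delta(A) \le \rho$.

    \textbf{1. The matrix $A$ nearly has rank $k$.} Let $a$ be its singular values. There is $w \in \{\pm1\}^d$ with $c(w) < N_{k+1}$ and $\norm{w - a} \le \rho$. Summation by parts and Lemma~\ref{lm:signs} give $\inner{a}{w} \le \sum_{i \le k} a_i - \frac12\sum_{i > t_0} a_i$. Therefore
    \begin{equation*}
        d - k + \varepsilon \ge \norm{w-a}^2 \ge d - k + \sum_{i \le k}(a_i - 1)^2 + \sum_{i>k} a_i^2 + \sum_{i>t_0} a_i.
    \end{equation*}
    Let $P$ project onto the top $k$ right singular vectors of $A$. Using the Cauchy--Schwarz inequality for the indices $k < i \le t_0$, we obtain
    \begin{equation*}
        \norm{A(I-P)}^2 \le \varepsilon, \qquad \nu := \sum_{i>k} a_i \le 8\sqrt{(k+1)\varepsilon} + \varepsilon.
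    \end{equation*}

    \textbf{2. The predictor agrees with both tasks on the range of $P$.} The nuclear norm of $A(I-P)$ is $\nu$. So for every $U \in O(d)$ we have $\inner{U(I-P)}{A(I-P)} \le \nu$, and hence
    \begin{equation*}
        \norm{U - A}^2 \ge \norm{(U-A)P}^2 + d - k - 2\nu.
    \end{equation*}
    For $U = W$, this gives $\norm{(W-A)P}^2 \le \varepsilon + 2\nu$. For $U = W'$, we use $\norm{W'-A}^2 + e(z) = \cL(W') \le \rho^2$ to get $\norm{(W'-A)P}^2 + e(z) \le \varepsilon + 2\nu$. In both cases, \eqref{eq:pyth} yields
    \begin{equation*}
        \E_x\norm{\Inj(z,x) - UPx}^2 = \norm{(A-U)P}^2 + \norm{A(I-P)}^2 + e(z) \le 3\varepsilon + 4\nu.
    \end{equation*}
    Substituting the bound on $\nu$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
    \textbf{1. Properties of the spectrum.} The singular values are almost surely distinct and positive. In probability, the empirical distribution of $\sigma_j/\sqrt d$ converges to the law with density $\frac1\pi\sqrt{4-s^2}$ on $[0,2]$ \cite{mp}, and $\sigma_1/\sqrt d \to 2$ \cite{geman}. The limiting distribution function $F$ is continuous, so the distribution functions converge uniformly. Since the density decreases from $2/\pi$, we have $s/2 \le F(s) \le 2s/\pi$ on $[0,2]$. Put $\eta = 1/(10k)$. With probability tending to one:
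    \begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
        \item $\sigma_k \ge (1-\eta)\sigma_1$, because $F(s) < 1$ for $s < 2$;
        \item $\sigma_j \le (1 - j/d + \eta)\sigma_1$ for all $j$, because $F(s) \ge s/2$;
        \item at most $\eta d/4$ singular values are below $\eta\sigma_1/8$, because $F(\eta/4) < \eta/4$.
    \end{enumerate}
    We verify \eqref{eq:partial} on this event, for large $d$. Let $w$ be a signed permutation of $\sigma$ with $c(w) \le 2kd$.

    \textbf{2. Partial sums with $t > \eta d$.} Every pair of positive entries contributes to the cost. So $w$ has at most $p_0 = 1 + 2\sqrt{kd}$ positive entries. By (iii), at least $3\eta d/4 - p_0$ of the first $t$ entries are at most $-\eta\sigma_1/8$. For large $d$, it follows that
    \begin{equation*}
        S_t(w) \le \sigma_1\Big(p_0 - \frac{\eta}{8}\Big(\frac{3\eta d}{4} - p_0\Big)\Big) < 0.
    \end{equation*}

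    \textbf{3. Partial sums with $t \le \eta d$.} Let $\{\sigma_j\}_{j \in J}$ be the positive entries among $w_1, \dots, w_t$, and let $p = |J|$. If $p \le k$, then \eqref{eq:partial} is immediate. Assume $p \ge k+1$.

    Suppose $w_i = \sigma_j$ with $i \le t$. Each pair $(i,l)$ with $l > t$ contributes at least $1$ to the cost, and it contributes $2$ when $|w_l| < \sigma_j$. The latter holds for at least $d - j - t$ indices $l > t$. So these pairs contribute at least $(d-t) + (d-j-t)$ in total. Summing over $J$ and dividing by $d$ gives
    \begin{equation*}
        \sum_{j \in J} (1 - j/d) \le 2k - (1 - 2\eta)p.
    \end{equation*}
    By (ii), then $\eta(4k+3) \le 1$, and then (i),
    \begin{equation*}
        S_t(w) \le \sum_{j \in J}\sigma_j \le \big(2k - (1-3\eta)p\big)\sigma_1 \le \big(k - 1 + 3\eta(k+1)\big)\sigma_1 \le k(1-\eta)\sigma_1 \le \sum_{i \le k}\sigma_i.
    \end{equation*}
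    Since $t \ge p > k$, this is \eqref{eq:partial}. Lemma~\ref{lm:lower} gives the lower bound.

    \textbf{4. The upper bound.} Let the columns of $V \in \R^{d \times k}$ be the top $k$ right singular vectors of $W = YX^+$, and let $\beta = X^+V$. Set $z_W = Y\beta(X\beta)^\top = WVV^\top$ and $\Inj(z,x) = zx$. The extraction is continuous because $\sigma_k > \sigma_{k+1}$. Its image is $\cM_{(\sigma_1,\dots,\sigma_k,0,\dots,0)}$, which has dimension $k(2d-k-1) \le 2kd$ by Lemma~\ref{lm:morse}. The risk is $\sum_{i>k}\sigma_i^2$ on every task.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bij}}

\begin{proof}
    Let $A_{12}$ and $A_{21}$ be the off-diagonal blocks of the effective matrix extracted from $T_W$. Then
    \begin{equation*}
        \cL(T_W) \ge \norm{W - A_{12}^\top}^2 + \norm{W - A_{21}}^2 \ge 2\big\lVert W - \tfrac12(A_{12}^\top + A_{21})\big\rVert^2.
    \end{equation*}
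    The extraction $W \mapsto z_{T_W}$, with the linear predictor $\frac12(A_{12}^\top + A_{21})$, is a scheme on $O(d)$ of dimension at most $D$. Theorem~\ref{thm:orth} gives the lower bound $2(d-k)$.

    For the upper bound, choose $\beta$ so that $X\beta$ consists of $k$ orthonormal vectors in $\cX$, and let $P$ be the projection of $\cX$ onto their span. The scheme that stores $Y\beta$ has dimension $N_k$ and determines $WP$. Predicting with $T_{WP}$ has risk $2\norm{W(I-P)}^2 = 2(d-k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:typical}}

\begin{proof}
    Let $\gamma_M$ be the standard Gaussian measure on $\R^M$. The Gaussian waist inequality \cite{gromov, klartag} states that for $1 \le D \le M$ and every continuous $f: \R^M \to \R^D$, there is $z \in \R^D$ such that
    \begin{equation*}
        \gamma_M\{g : \operatorname{dist}(g, f^{-1}(z)) \le r\} \ge \gamma_D\{v : \norm{v} \le r\} \quad \text{for all } r > 0.
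    \end{equation*}
    Adding unused coordinates to the domain extends it to $D > M$. We also use Gaussian concentration: a $\kappa$-Lipschitz function exceeds its mean by more than $\kappa u$ with probability at most $e^{-u^2/2}$.

    Fix $U \in O(d)$, and let $\Psi(g) = U\Phi(g)W_0$ with $\Phi$ from Lemma~\ref{lm:cayley}. This map is $\kappa$-Lipschitz and has mean zero. Apply the waist inequality to $f(g) = z_{\Psi(g)}$, with $r = \sqrt D + u$. With probability at least $1 - e^{-u^2/2}$, there is a task $W' = \Psi(g')$ such that
    \begin{equation*}
        z_{W'} = z, \qquad \norm{W' - \Psi(g)} \le \kappa(\sqrt D + u).
    \end{equation*}
    Write $A(z) = \alpha B$ with $\alpha \ge 0$ and $\norm{B} = 1$. The matrix $B$ does not depend on $g$, so $\inner{\Psi(g)}{B} \le \kappa u$ with probability at least $1 - e^{-u^2/2}$. On both events, $\inner{W'}{B} \le b := \kappa(\sqrt D + 2u)$. Hence
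    \begin{equation*}
        \cL(W') \ge \norm{W' - \alpha B}^2 \ge \norm{W'}^2 - 2\alpha b + \alpha^2 \ge \norm{W'}^2 - b^2.
    \end{equation*}

    The set of tasks that admit such a $W'$ is a projection of a Borel set, so it is universally measurable. We have shown that it contains $U\Phi(g)W_0$ with probability at least $1 - 2e^{-u^2/2}$, for every fixed $U$. Now let $U$ be Haar distributed and independent of $g$. Then $U\Phi(g)$ is also Haar distributed, and the theorem follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:few}}

\begin{proof}
    Choose an orthonormal basis whose first $m$ vectors span the covariates of the few-shot prompt. Restrict to tasks $W = \diag(I_m, W_1)$ with $W_1 \in O(d-m)$. These tasks all give the same few-shot prompt, so the effective matrix depends only on $z_W$. The risk is at least the squared distance from $W_1$ to the lower right block of that matrix. The assumptions give $d - m \ge 5k+7$ and
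    \begin{equation*}
        kd < (k+1)(d-m) - \frac{(k+1)(k+2)}{2}.
    \end{equation*}
    The lower bound of Theorem~\ref{thm:orth} in dimension $d-m$ therefore applies, and it gives $d-m-k$.

    For the upper bound, let $X\beta$ consist of the next $k$ basis vectors, and store $Y\beta$. Least squares on all $m+k$ demonstrations has risk $d-m-k$ on every orthogonal task.
\end{proof}

\section{Additional Discussions} \label{sec:more}

\subsection{Why the Statements Take This Form}

\textbf{Average Risk.} Cut $O(d)$ into finitely many Borel cells of small diameter, and choose compact subsets of the cells that together carry almost all of the Haar measure. The index of the cell extends from these subsets to a continuous real function on $O(d)$. Let the injection round this number to the nearest index and predict with a representative of that cell. This scheme has width one and arbitrarily small average risk. A related phenomenon for autoencoders appears in \cite{kvalheim}. Thus no positive lower bound on the average risk holds for all schemes, which is why we use worst-case tasks and, in Theorem~\ref{thm:typical}, perturbed ones.

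\textbf{The Second Task in Theorem~\ref{thm:rigid}.} Fix $W_0 \in O(d)$ and a rank-$k$ projection $P$. Let $\theta: O(d) \to [0,1]$ be continuous, equal to $1$ at $W_0$, and supported where $\norm{W - W_0}^2 \le d-k$. Store $(WP, \theta(W))$ and predict with $(1-\theta)WP + \theta W_0$. This scheme has dimension at most $N_k + 1 < N_{k+1}$, and by convexity its risk is at most $d-k$. Yet its effective matrix at $W_0$ has full rank. So an optimal network can memorize a particular task, and one cannot require $W' = W$.

\subsection{Limitations}

Our results concern continuous families of linear tasks under squared loss. They do not cover discontinuous extraction, such as hard routing between experts, and they do not show that training finds an optimal scheme. Theorem~\ref{thm:orth} is proved for $k \le (d-7)/5$, and Theorem~\ref{thm:gauss} for fixed $k$ and large $d$. The conjecture as an empirical claim about particular language models is outside our scope. In particular, we do not explain the observation in \cite{dong} that task vectors can handle each direction of a word mapping and still fail on their union.

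\end{document}
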